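\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\fR}{f_{\mathrm{R}}}

\begin{document}
\title{A note on convex cells and the stability of Douglas-Rachford for phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levin and Bendory showed that, for real phase retrieval, the relaxed-reflect-reflect (RRR) algorithm is gradient descent on a function whose critical points are the solutions. They described these points, proved convexity near each of them, and proved that a small gradient forces a solution to be nearby. The last result is the hardest, and its proof is a long case analysis of signs. We give short, self-contained proofs of all these results. For stability, the case analysis is replaced by one convex combination: we average the given point with a point whose gradient has the opposite direction. The argument gives a slightly better bound, allows vanishing measurements, and works up to the optimal threshold on the gradient.
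\end{abstract}

\section{Introduction}

Let $A\in\RR^{m\times n}$, and let $b=|Ax_0|$ be the vector of absolute values of the measurements of an unknown $x_0\in\RR^n$. Real phase retrieval asks for a point in the intersection of the column space $\col(A)$ with the finite set
\begin{equation}
\B=\{p\in\RR^m:\ |p|=b\}.
\end{equation}
A common way to search for such a point is to run the Douglas-Rachford algorithm~\cite{DR} or its relaxation RRR~\cite{ElserRRR}.

The main result of Levin and Bendory~\cite{LB} is that RRR is a gradient method for an explicit objective, with three consequences: a description of the solutions, local convexity, and stability (Section~4 and Propositions~6--8 of~\cite{LB}). Most of the work goes into stability. There, a candidate solution is written down and its signs are checked entry by entry. This takes a preliminary claim about the signs of a projection, an exceptional set of indices, a three-case lemma outside that set, and a two-sided estimate inside it. We are not aware of another proof in the literature.

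In this note we avoid that verification altogether. The points with a given sign pattern form a convex cell, on which the gradient is affine. If the gradient is small at $y$, then the cell of $y$ contains an explicit point $z$ where the gradient points the opposite way. The gradient therefore vanishes between $y$ and $z$, at a point that has the right signs by convexity.

Sections~\ref{sec:problem} and~\ref{sec:DR} introduce the cells and the algorithm. Section~\ref{sec:gradient} states the gradient formula, and Section~\ref{sec:analysis} states its consequences, including the stability result, Theorem~\ref{thm:stable}. The proofs use only linear algebra and differentiation of quadratics. All citations are for credit and context.

\section{The real phase retrieval problem and its cells}\label{sec:problem}

We keep the notation of~\cite{LB}. The $i$th entry of $y$ is $y[i]$, and $\|\cdot\|$ is the Euclidean norm. The orthogonal projectors onto $\col(A)$ and $\col(A)^\perp$ are $P_A$ and $P_A^c=I-P_A$. The reflection $R_A=2P_A-I$ is a symmetric orthogonal matrix, and $R_AP_A=P_A$. We also set
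\[
P_\B(y)[i]=b[i]\sign(y[i]),\qquad \sign(0)=0.
\]
We assume $b\neq0$,\footnote{If $b=0$, then $P_\B=0$, the objective~\eqref{eq:f} is $\frac12\|P_Ay\|^2$ everywhere, and the problem is trivial.} but individual entries of $b$ may vanish. Put
\[
S=\{i:\ b[i]>0\},\qquad d=\min_{i\in S}b[i],\qquad \rho(y)=\min_{i\in S}|y[i]|.
\]

The \emph{cell} of a point $p\in\B$ is
\[
C_p=\{y:\ P_\B(y)=p\}=\{y:\ p[i]\,y[i]>0\text{ for all }i\in S\}.
\]
It is a finite intersection of open half-spaces, so it is open and convex. It contains $p$, and $\rho(p)=d$. A perturbation of norm less than $|y[i]|$ cannot change the sign of $y[i]$, so
\begin{equation}\label{eq:ball}
y\in C_p,\quad \|v\|<\rho(y)\qquad\Longrightarrow\qquad y+v\in C_p.
\end{equation}

\begin{defn}\label{def:sol}
A point $y$ \emph{corresponds to a solution} if $P_Ay=P_\B(y)\in\B$. Equivalently, $y\in C_p$ and $P_Ay=p$ for some $p\in\B$.
\end{defn}

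\noindent This is the notion used in~\cite{LB}, where the common projection is understood to lie in both sets. We write the membership explicitly because $\sign(0)=0$ would otherwise admit $y=0$.

\section{Douglas-Rachford and its relaxation}\label{sec:DR}

With step size $\beta>0$, the RRR iteration is
\begin{equation}\label{eq:RRR}
y\mapsto y+\beta\big(P_A(2P_\B(y)-y)-P_\B(y)\big)
= y-\beta R_A\big(P_Ay-P_\B(y)\big).
\end{equation}
The two expressions agree because $R_A(P_Ay-p)=P_Ay+p-2P_Ap$ for every $p$. The choice $\beta=1$ is Douglas-Rachford. The second expression shows that the length of a Douglas-Rachford step is the distance between the two projections of $y$. This identity is familiar for two affine subspaces; see, for instance,~\cite{BM}.

Studying the iteration on regions where it has a simple form is also an established idea. Bauschke and Noll~\cite{BN} used it to prove local convergence for finite unions of convex sets. Krishan Lal~\cite{Lal} uses a cell decomposition to study the small-step limit of RRR for two finite sets.

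\section{The gradient as a reflected residual}\label{sec:gradient}

The objective introduced in~\cite{LB} is
\begin{equation}\label{eq:f}
\fR(y)=\|y-P_AP_\B(y)\|^2-\tfrac12\|y-P_Ay\|^2-\tfrac12\|y-P_\B(y)\|^2.
\end{equation}
Earlier variational descriptions of related iterations include Marchesini's saddle-point formulation~\cite{Marchesini} and the Douglas-Rachford envelope~\cite{PSB}.

\begin{prop}\label{prop:grad}
On each cell $C_p$ the function $\fR$ is differentiable, with
\begin{equation}\label{eq:grad}
\nabla\fR(y)=R_A(P_Ay-p),\qquad\text{and hence}\qquad \|\nabla\fR(y)\|=\|P_Ay-p\|.
\end{equation}
It is not differentiable outside the cells. Thus RRR is the gradient step $y\mapsto y-\beta\nabla\fR(y)$ wherever the gradient exists, and the critical points of $\fR$ are exactly the points that correspond to solutions.
\end{prop}

In~\cite{LB} the gradient is considered at points with no zero entry, all of which lie in cells. The non-differentiability assertion is an addition. It only serves to show that no other point has a gradient.

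\section{Analysis}\label{sec:analysis}

We now state the consequences of~\eqref{eq:grad}, deferring the proofs to Section~\ref{sec:proofs}.

\paragraph{Set of solutions.}
Writing Definition~\ref{def:sol} in coordinates gives the following description.

\begin{prop}\label{prop:set}
A point $y$ corresponds to a solution exactly when $y=p+w$ with $p\in\col(A)\cap\B$, $w\in\col(A)^\perp$, and $\sign(p[i])\,w[i]>-b[i]$ for all $i\in S$.
\end{prop}

The inequality says that $w[i]$ is zero, or has the sign of $p[i]$, or has the opposite sign and magnitude less than $b[i]$. These are the three alternatives of~\cite[Proposition~6]{LB}.\footnote{They are imposed there for every $i$, which presumes that $b$ has no zero entry. No condition should be imposed when $b[i]=0$: for $A=b=(1,0)^T$, the point $(1,1)^T$ corresponds to a solution.}

\paragraph{Local convexity.}
The next statement contains~\cite[Proposition~7]{LB}, since $\rho(y_0)\geq\min_i|y_0[i]|$. For related local convergence results, see~\cite{BN} and~\cite[Section~VII]{ElserBit}.

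\begin{prop}\label{prop:convex}
Let $y_0$ correspond to a solution, and let $U$ be the open ball of radius $\rho(y_0)>0$ about $y_0$.
\begin{enumerate}
\item On $U$ we have $\fR(y)=\frac12\|P_A(y-y_0)\|^2$. In particular, $\fR$ is convex on $U$ and $1$-strongly convex on $U\cap\col(A)$.
\item For $\beta\in(0,2)$, RRR started in $U$ stays in $U$ and converges linearly, with ratio $|1-\beta|$, to a fixed point that corresponds to a solution. For $\beta=1$ it arrives in one step.
\end{enumerate}
\end{prop}

\paragraph{Stability.}
Define
\[
\epsilon_*=\min\{\dist(p,\col(A)):\ p\in\B\setminus\col(A)\},
\]
with $\epsilon_*=\infty$ if $\B\subset\col(A)$. Since $\B$ is finite, $\epsilon_*>0$.

\begin{thm}\label{thm:stable}
Let $\epsilon$ be a real number with $0<\epsilon\leq\epsilon_*$, and suppose that $\|\nabla\fR(y)\|<\epsilon$. Then:
\begin{enumerate}
\item $P_\B(y)\in\col(A)\cap\B$;
\item some $y_0$ that corresponds to a solution satisfies
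\[
\|y-y_0\|<\epsilon\left(1+\frac{\|P_A^cy\|}{d+\epsilon}\right);
\]
\item if $\rho(y)\geq\epsilon$, then $y_0$ can be chosen with $\|y-y_0\|<\epsilon$.
\end{enumerate}
\end{thm}

This implies~\cite[Proposition~8]{LB}, which asserts the existence of a suitable $\epsilon$, has $d$ in place of $d+\epsilon$, and assumes in parts~2 and~3 that $b$ has no zero entry. The range of $\epsilon$ cannot be enlarged. Indeed, if $p$ attains the minimum defining $\epsilon_*$, then $\|\nabla\fR(p)\|=\epsilon_*$ by~\eqref{eq:grad}, while part~1 fails at $y=p$.

Formula~\eqref{eq:grad} also gives the growth of $\fR$ along rays.

\begin{lemma}\label{lem:ray}
If $v\in\RR^m$ has no zero entry, then $\fR(y-\beta v)\to\infty$ as $\beta\to\infty$, for every $y\in\RR^m$.
\end{lemma}

\noindent This is~\cite[Lemma~9]{LB} without its additional hypothesis on the direction. Taking $v=\nabla\fR(y)$ gives~\cite[Corollary~10]{LB} directly.

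\section{Discussion}

Two ingredients of our stability proof are already in~\cite{LB}. Part~1 rests on the finiteness of $\B$ there as well, and our point $y_0$ turns out to belong to the family $P_\B(y)+(1-\alpha)P_A^cy$ considered there, with a different $\alpha$ in part~2. The simplification is to construct $y_0$ as an average of two points of one cell, so that no signs remain to be checked. Averaging with an interior point to cancel a residual is a classical device for convex error bounds, which goes back at least to Robinson~\cite{Robinson}. We observe that it applies to this non-convex problem one cell at a time.

The argument does not depend on the cells being orthants. Let $\B$ be any finite set with at least two points and $P_\B$ a nearest-point map. Let $C_p$ be the open Voronoi cell of $p$, let $\rho(y)$ be the distance from $y$ to the complement of its cell, and let $d$ be half the least distance between distinct points of $\B$. The cells are convex, \eqref{eq:ball} holds, and $\rho(p)\geq d$. Hence~\eqref{eq:grad}, Proposition~\ref{prop:convex} and Theorem~\ref{thm:stable} hold for points in the cells, with the same proofs.

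For complex signals, $P_\B$ is not locally constant and the argument does not apply; the obstruction to a gradient interpretation in that case is discussed in~\cite[Section~4]{LB}. We also make no claim about convergence from an arbitrary starting point.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:grad}}

On the open set $C_p$, the function $\fR$ equals the quadratic
\[
q_p(y)=\|y-P_Ap\|^2-\tfrac12\|P_A^cy\|^2-\tfrac12\|y-p\|^2,
\]
whose gradient is
\[
2(y-P_Ap)-P_A^cy-(y-p)=P_Ay+p-2P_Ap=R_A(P_Ay-p).
\]
This proves~\eqref{eq:grad}.

Now suppose that $\fR$ is differentiable at a point $y$ in the closure of $C_p$. For every $z\in C_p$, the function $\fR-q_p$ vanishes on the segment $(y,z]\subset C_p$, and at $y$ by continuity. Its gradient at $y$ is therefore orthogonal to the open set $C_p-y$, and so is zero. Thus $p=P_Ay-R_A\nabla\fR(y)$ is determined by $y$. A point outside the cells has $y[i]=0$ for some $i\in S$ and lies in the closures of at least two cells, so $\fR$ is not differentiable there. The remaining assertions follow by comparing~\eqref{eq:grad} with~\eqref{eq:RRR} and Definition~\ref{def:sol}. \qed

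\subsection{Proof of Proposition~\ref{prop:set}}

Let $p\in\B$ and $w=y-p$. The condition $P_Ay=p$ means that $p\in\col(A)$ and $w\in\col(A)^\perp$. The condition $y\in C_p$ means that $\sign(p[i])\,y[i]=b[i]+\sign(p[i])\,w[i]$ is positive for all $i\in S$. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}

Let $p=P_Ay_0=P_\B(y_0)$. By~\eqref{eq:ball}, $U\subset C_p$, so on $U$ we have
\[
\nabla\fR(y)=R_AP_A(y-y_0)=P_A(y-y_0).
\]
At $y_0$ the three norms in~\eqref{eq:f} coincide, so $\fR(y_0)=0$. Part~1 follows.

For a starting point $y_0+u\in U$, put
\[
y^{(t)}=y_0+P_A^cu+(1-\beta)^tP_Au,\qquad t=0,1,2,\ldots
\]
These points and their limit $y_0+P_A^cu$ are within $\|u\|$ of $y_0$, so they lie in $U$. They satisfy $y^{(t+1)}=y^{(t)}-\beta P_A(y^{(t)}-y_0)$, so they are the RRR iterates. The gradient vanishes at the limit, which proves part~2. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

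Let $C_p$ be the cell of $y$ and put $e=P_Ay-p$. By~\eqref{eq:grad}, $\|e\|<\epsilon$. Hence $\dist(p,\col(A))<\epsilon_*$, which forces $p\in\col(A)$. This proves part~1 and shows that $e\in\col(A)$.

The point $z=p-(d/\epsilon)e\in\col(A)$ is at distance less than $d$ from $p$, so $z\in C_p$ by~\eqref{eq:ball}. By convexity and linearity,
\[
y_0:=\frac{d\,y+\epsilon z}{d+\epsilon}\in C_p
\qquad\text{and}\qquad
P_Ay_0=\frac{d(p+e)+(\epsilon p-d\,e)}{d+\epsilon}=p.
\]
Thus $y_0$ corresponds to a solution. Splitting $y-y_0$ along $\col(A)$ and $\col(A)^\perp$ gives
\[
y-y_0=e+\frac{\epsilon}{d+\epsilon}P_A^cy,
\]
which proves part~2.

If $\rho(y)\geq\epsilon$, take $y_0=y-e$ instead. Then $y_0\in C_p$ by~\eqref{eq:ball}, $P_Ay_0=p$, and $\|y-y_0\|<\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:ray}}

For all large $\beta$, the point $y-\beta v$ lies in the cell of $p=-P_\B(v)$, and~\eqref{eq:grad} gives
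\[
\frac{\mathrm{d}}{\mathrm{d}\beta}\fR(y-\beta v)=\beta\|P_Av\|^2-\langle P_Av,y\rangle+\langle R_Av,p\rangle.
\]
If $P_Av\neq0$, this tends to infinity. Otherwise $R_Av=-v$, and it equals the positive constant $\sum_i b[i]\,|v[i]|$. In both cases $\fR(y-\beta v)\to\infty$. \qed

\end{document}
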